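\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rad}{\operatorname{rad}}

\title{Worst-Case Kernel Regression with Data-Independent Regularizers: Functions of the Norm Suffice, and Adaptation to Smoothness Requires Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel method is usually regularized by a power of the RKHS norm, and one exponent, which is smaller than one, removes the need to know the smoothness of the target. This leaves open whether another regularizer could do better, and whether a convex one could do as well. We answer both questions for regularizers that are bounded below and chosen independently of the data and of their distribution. In the worst case over kernels and distributions, every such regularizer is dominated by a nondecreasing function of the norm, with no loss in the constants. For least squares with bounded outputs, clipped predictions and eigenvalue decay $i^{-1/p}$, we deduce that no convex regularizer is rate optimal for two approximation exponents in $(0,1]$, and we compute the exact polynomial price. Up to constants and a term of order $1/n$, the exponent $m=1$ is the best of all convex regularizers. Every adaptive regularizer reduces to the exponent $m=2p/(1+p)$ on the relevant range of norms. The obstruction also exists in fixed dimension. For an arbitrary input distribution on $[0,1]^d$, a convex regularizer can be rate optimal on all H\"older classes of smoothness $s<s_0$ if and only if $s_0\le d/2$.
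\end{abstract}

\section{Introduction}

A regularized learning algorithm minimizes the sum of an empirical error and a penalty. In a reproducing kernel Hilbert space (RKHS), the usual penalty is a multiple of the squared norm. The best multiple depends on the smoothness of the target, which is unknown. One therefore solves many problems and chooses among the solutions, by validation or by Lepskii's principle~\cite{SC08,BMM19}. It is natural to ask whether a single, better designed penalty could do this work.

Our starting point is the paper of Audiffren and Kadri~\cite{AK13} on $m$-power regularized least squares regression ($m$-RLSR), whose penalty is $\lambda\|f\|^m$. Suppose that the eigenvalues of the kernel decay like $i^{-1/p}$. Steinwart, Hush and Scovel~\cite{SHS09} showed that all exponents $m\ge1$ give the same rates once $\lambda$ is tuned, and asked whether some exponents make the tuning easier. Mendelson and Neeman~\cite{MN10} proved an oracle inequality for $m=2p/(1+p)$, up to logarithms and under a condition on the eigenfunctions; see also~\cite{vdG01}. Audiffren and Kadri observed that for this exponent the optimal $\lambda$ does not involve the smoothness. They proposed the resulting method as a parameter-free algorithm and reduced its computation to a scalar problem. The exponent is smaller than one, so the method is not convex and is not covered by their stability theorem. Is this loss of convexity necessary? And is there a statistical reason to consider only functions of the norm?

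Earlier work does not, to our knowledge, answer either question. Nondecreasing functions of the norm are the regularizers that admit a representer theorem~\cite{AMP09,DS12}, but this says nothing about risk. Deswarte and Lecu\'e~\cite{DL18} construct an optimal function of a norm that is fixed in advance. The unsquared norm has been used to adapt to an unknown radius~\cite{BBM08,LKBCH25}, and recent general upper bounds still rely on a tuned hyperparameter~\cite{SLS26}. Lower bounds for whole families of convex penalties are known in high-dimensional linear regression~\cite{Bel18,CM19,TYR26}, but they do not concern adaptation to smoothness.

We compare $m$-RLSR with all regularizers that are bounded below and do not depend on the training set or on its distribution. They may depend on the kernel and on the sample size. Our rates concern the expected risk of clipped predictions with bounded outputs. In the first four items below, the worst case is taken over kernels as well as distributions:
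\begin{itemize}
\item we prove that every regularizer is dominated by a nondecreasing function of the norm, for every nonnegative continuous loss, and that the reduction preserves convexity and homogeneity (Theorem~\ref{th:radial});
\item we show that, for fixed $p$, a convex regularizer that is optimal for one smoothness cannot have a faster worst-case rate even on pure noise, and that $m=1$ attains the best trade-off among all convex regularizers (Theorem~\ref{th:convex});
\item we show that every adaptive regularizer reduces to the penalty of Mendelson and Neeman, up to constants and on the relevant range of norms (Theorem~\ref{th:unique});
\item we determine the finite families of capacity and smoothness classes that share an optimal regularizer, and those that share a convex one (Theorem~\ref{th:class});
\item for H\"older regression on $[0,1]^d$ with an arbitrary input distribution, we prove that convex regularizers can adapt below smoothness $d/2$ and cannot adapt above it, while $m$-RLSR adapts on any bounded range (Theorem~\ref{th:holder}).
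\end{itemize}

\section{Problem Overview}

We first fix the framework and state the upper bound against which the lower bounds will be measured.

\smallskip
\textbf{Notation.} Every kernel $k$ is measurable, has a separable RKHS $\h_k$, and satisfies $k(x,x)\le1$. One example is the \emph{linear kernel} $\langle x,x'\rangle$ on the closed unit ball of $\ell_2$, whose RKHS is $\ell_2$. The training set $Z=(x_i,y_i)_{i\le n}$ consists of independent copies of $(X,Y)\sim P$, with $|Y|\le1$. Let $f^*=\E(Y\mid X=\cdot)$, let $\bar f$ be $f$ clipped to $[-1,1]$, and put
$$\cR_Z(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad \cE_P(f)=\|\bar f-f^*\|_{L_2(P_X)}^2 .$$
The orthogonal projection on a subspace $E$ is $\Pi_E$. The positive constants $c,C$ may change from line to line. They never depend on $n$ or on the regularizer.

\smallskip
\textbf{Regularizers.} A \emph{regularizer} on a vector space of functions is any map $\Omega$ to $[0,\infty]$ with $\inf\Omega=0$. Minimizers need not exist, so for $\eta>0$ we consider
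$$M_\eta(Z,\Omega)=\{f:\ \cR_Z(f)+\Omega(f)<\inf(\cR_Z+\Omega)+\eta\}.$$

\begin{definition}[Scheme and worst-case risk]
For a given $n$, a \emph{scheme} $\Omega$ assigns a regularizer $\Omega_k$ on $\h_k$ to each kernel $k$. It is \emph{convex} if every $\Omega_k$ is convex. Its risk on a class $\cP$ of pairs $(k,P)$ is
$$W(\Omega,\cP)=\lim_{\eta\downarrow0}\ \sup_{(k,P)\in\cP}\ \E\sup_{f\in M_\eta(Z,\Omega_k)}\cE_P(f).$$
\end{definition}

The inner supremum is measurable, because it can be restricted to a countable dense subset of the graph of $\Omega_k$. A nondecreasing $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$ defines the \emph{radial} scheme $\Omega_k(f)=\varphi(\|f\|_{\h_k})$, which we also call $\varphi$. The $m$-RLSR is the case $\varphi(R)=\lambda R^m$.

\smallskip
\textbf{Capacity and smoothness.} We use the assumptions of~\cite{SHS09,AK13}, with unit constants. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L_2(P_X)$. For $p\in(0,1)$ and $\beta\in(0,1]$, the class $\cP(p,\beta)$ consists of all $(k,P)$ with
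\begin{equation}\label{eq:class}
\mu_i\le i^{-1/p}\quad(i\ge1),\qquad \min_{g\in\h_k}\big(\gamma\|g\|^2+\|g-f^*\|^2_{L_2(P_X)}\big)\le\gamma^\beta\quad(\gamma>0).
\end{equation}
The \emph{pure noise} class $\cN(p)$ is the subclass where $f^*=0$. It is contained in $\cP(p,\beta)$ for every $\beta$. We write
$$\rho=\frac{\beta}{\beta+p},\qquad r=\frac{1-\beta}{2(\beta+p)},\qquad m_p=\frac{2p}{1+p},\qquad v_p(R)=n^{-\frac1{1+p}}R^{m_p},$$
so that $v_p(n^r)=n^{-\rho}$. The minimax rate is $n^{-\rho}$~\cite{SHS09}. A sequence of schemes, one for each $n$, is called \emph{optimal} on $\cP(p,\beta)$ if its risk there is $O(n^{-\rho})$.

\smallskip
\textbf{An upper bound.} The next statement is a version in expectation of the oracle inequalities of~\cite{MN10,SHS09}. Its proof is standard and is given in the Appendix.

\begin{proposition}\label{prop:upper}
Suppose that $\mu_i\le ai^{-1/p}$ for all $i$. There is $K=K(p,a)$ such that, if $R_0\ge0$ and $\varphi(R)\ge Kv_p(R)$ for all $R>R_0$, then
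$$\E\sup_{f\in M_\eta(Z,\varphi)}\cE_P(f)\le2\inf_{g\in\h_k}\big(\|g-f^*\|_{L_2(P_X)}^2+\varphi(\|g\|)\big)+2K\big(v_p(R_0)+1/n\big)+2\eta .$$
\end{proposition}

For $b>0$ put $R_b=b^{-(1-\beta)/\beta}$. Taking $\gamma=b^{2/\beta}$ in \eqref{eq:class} gives a function $g$ with $\|g-f^*\|_{L_2(P_X)}\le b$ and $\|g\|\le R_b$. Hence, for $\varphi$ as in the proposition,
\begin{equation}\label{eq:upper}
W(\varphi,\cP(p,\beta))\le2b^2+2\varphi(R_b)+2K\big(v_p(R_0)+1/n\big).
\end{equation}
Note that $b^2=n^{-\rho}$ gives $R_b=n^r$.

\section{Reduction to Functions of the Norm}

We now show that radial regularizers form a complete class. The argument is not specific to least squares. Let $L(y,t)$ and $L'(y,t)$ be finite, nonnegative, measurable losses that are continuous in $t$. Define $\cR_Z$ and $M_\eta$ with the training loss $L$. For the linear kernel, put
$$\operatorname{Risk}_\eta(\Omega,P)=\E\sup_{f\in M_\eta(Z,\Omega)}\int L'(y,\langle f,x\rangle)\,dP(x,y).$$

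\begin{theorem}[Radial regularizers suffice]\label{th:radial}
Let $\Omega$ be any regularizer on $\ell_2$. There are a nondecreasing $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$, and linear isometries $U_j$ of $\ell_2$ into itself, with the following properties.
\begin{enumerate}
\item[(a)] For all $n,\eta,L,L'$ and every distribution $P$, if $P_j$ is the law of $(U_jX,Y)$, then
$$\operatorname{Risk}_\eta(\varphi,P)\le\liminf_{j\to\infty}\operatorname{Risk}_\eta(\Omega,P_j).$$
\item[(b)] If $\Omega$ is convex, so is $\varphi$. If $\Omega$ is positively homogeneous of degree $m>0$, then $\varphi(R)=\lambda R^m$ for $R>0$, for some $\lambda\in[0,\infty]$.
\end{enumerate}
\end{theorem}

We call such a $\varphi$ a \emph{profile} of $\Omega$. A profile of a scheme is a profile of the regularizer that it assigns to the linear kernel.

\begin{corollary}\label{cor:radial}
If $\varphi$ is a profile of a scheme $\Omega$, then $W(\varphi,\cP)\le W(\Omega,\cP)$ for all the classes $\cP=\cP(p,\beta)$ and $\cP=\cN(p)$.
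\end{corollary}

\begin{proof}
Given $(k,P)\in\cP$, embed $\h_k$ isometrically in $\ell_2$ and replace $X$ by $k(\cdot,X)$. By \eqref{eq:class}, $f^*$ is an $L_2$ limit of elements of $\h_k$, so it is a function of this feature vector. The nonzero eigenvalues, the minimum in \eqref{eq:class} and the Bayes risk are therefore unchanged. They are also unchanged by $U_j$. Since $\varphi$ is nondecreasing, an $\eta$-minimizer in $\h_k$ remains one in $\ell_2$. Apply Theorem~\ref{th:radial} with $L=(y-t)^2$ and $L'=(y-\bar t)^2$, and subtract the Bayes risk.
\end{proof}

Theorem~\ref{th:radial} resembles the Hunt--Stein theorem. Averaging over rotations is not available here, and an average of penalized estimators need not be a penalized estimator. We instead find subspaces on which all sublevel sets of $\Omega$ project almost onto balls. We use Milman's form of Dvoretzky's theorem~\cite[Chapter~2]{MS86}.

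\begin{fact}\label{fact:milman}
Fix an integer $d$ and numbers $M,\epsilon>0$. Every $M$-Lipschitz function on the unit sphere of a Euclidean space of sufficiently large dimension has oscillation at most $\epsilon$ on the unit sphere of some $d$-dimensional subspace.
\end{fact}

Successive applications give the same conclusion for finitely many functions at once. Call a set $S\subset\ell_2$ \emph{tame} if $\Pi_ES$ is bounded for some closed subspace $E$ of finite codimension. Fact~\ref{fact:milman} will handle the tame sublevel sets. The next lemma handles the others.

\begin{lemma}\label{lem:wild}
Suppose that $S$ is not tame, and let $E$ be closed and of finite codimension. For every integer $J\ge1$ and every $M>0$, there are $h_1,\dots,h_J\in S$ and vectors $h_1^*,\dots,h_J^*$ in the span of $\Pi_Eh_1,\dots,\Pi_Eh_J$ such that $\langle h_l^*,h_{l'}\rangle=\delta_{ll'}$ and $\|h_l^*\|\le1/M$.
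\end{lemma}

\begin{proof}
The set $S'=\Pi_ES$ is not tame. It is enough to find $J$ points of $S'$, each at distance more than $M$ from the span of the others, and to take the dual basis in their span. Suppose that there are no such points.

Let $S_0\subset S'$ be finite. We claim that some orthogonal projection $Q$ of rank less than $J$ satisfies $\|h-Qh\|\le M$ on $S_0$. This is clear if $S_0$ spans fewer than $J$ dimensions. Otherwise, choose $J$ points of $S_0$ that span a parallelepiped of maximal volume. One of them is within $M$ of the span of the other $J-1$. By maximality, so is every point of $S_0$, which proves the claim.

Apply the claim to the initial segments of a dense sequence in $S'$, and let $T$ be a weak operator cluster point of the resulting projections. Then $0\le T\le I$, $\operatorname{tr}T\le J$, and $\|h-Th\|\le M$ on $S'$. The spectral subspace $E'$ on which $T\le1/2$ has finite codimension, and $\|\Pi_{E'}h\|\le2\|h-Th\|\le2M$ on $S'$. So $S'$ is tame, a contradiction.
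\end{proof}

For $t>0$, let $S_t=\{\Omega<t\}$, which is not empty. Let $t^*\in[0,\infty]$ be the supremum of the $t$ for which $S_t$ is tame, with $t^*=0$ if there are none. Let $D$ be the set of positive rationals other than $t^*$.

\begin{proposition}\label{prop:balls}
There are isometries $U_j$ and a nondecreasing function $\rad:D\to[0,\infty]$, finite exactly for $t<t^*$, such that for every $t\in D$:
\begin{enumerate}
\item[(i)] $\operatorname{dist}(v,U_j^*S_t)\to0$ whenever $\|v\|\le\rad(t)$;
\item[(ii)] if $t<t^*$, every sequence $v_j\in U_j^*S_t$, indexed by an infinite set of integers $j$, is bounded, and its weak cluster points have norm at most $\rad(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Enumerate the elements of $D$ below $t^*$ as $t_1,t_2,\dots$. Choose closed subspaces $E_1\supset E_2\supset\cdots$ of finite codimension and numbers $M_i$ with $\|\Pi_{E_i}f\|\le M_i$ on $S_{t_i}$. If $t^*=0$, take $E_j=\ell_2$ and ignore all statements about the $t_i$. Fix $j$, and identify $\R^j$ with the first $j$ coordinates of $\ell_2$.

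\emph{Step 1: levels above $t^*$.} If $t^*<\infty$, let $\zeta_1,\dots,\zeta_J$ be a $1/j$-net in the ball of radius $j$ of $\R^j$. Apply Lemma~\ref{lem:wild} to $S_{t^*+1/j}$ and $E_j$ with $M=Jj^2$. Define $A:\R^j\to E_j$ by $Ax=\sum_l\langle\zeta_l,x\rangle h_l^*$. Then $\|A\|\le1/j$ and $A^*h_l=\zeta_l$. If $t^*=\infty$, take $J=0$ and $A=0$.

\emph{Step 2: levels below $t^*$.} The subspace $E'=E_j\cap\{h_1,\dots,h_J\}^\perp$ is infinite-dimensional and orthogonal to the range of $A$. For $i\le j$, the function $q_i(u)=\sup_{f\in S_{t_i}}\langle f,u\rangle$ is $M_i$-Lipschitz on $E'$. By Fact~\ref{fact:milman}, there is a subspace $F\subset E'$ of dimension $j+1$ on whose unit sphere each of these functions has oscillation at most $1/j$. The maximum of $q_i$ on this sphere is
$$r_{ij}=\sup_{f\in S_{t_i}}\|\Pi_Ff\|\le M_i .$$
So for every unit vector $u\in F$, some $f\in S_{t_i}$ has $\langle f,u\rangle\ge r_{ij}-2/j$, and then
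$$\|\Pi_Ff-r_{ij}u\|^2\le2r_{ij}^2-2r_{ij}(r_{ij}-2/j)\le4M_i/j .$$
Let $V:\R^j\to F$ be an isometry. As $F$ has one more dimension, every point of the ball of radius $r_{ij}$ in $\R^j$ equals $V^*(r_{ij}u)$ for a unit vector $u\in F$. Thus $V^*S_{t_i}$ lies in this ball, and there is a finite set $G_i\subset S_{t_i}$ such that $V^*G_i$ is a $(2\sqrt{M_i/j}+1/j)$-net of the ball.

\emph{Step 3: combining the two.} Put $\tilde V=V(I-A^*A)^{1/2}+A$. Since $V^*A=0$, this is an isometry of $\R^j$ into $E_j$, and $\|\tilde V-V\|\le2/j$. We have $\tilde V^*h_l=\zeta_l$, and $\|\tilde V^*f-V^*f\|\le2M_i/j$ on $S_{t_i}$ for $i\le j$. Extend $\tilde V$ to an isometry $U_j:\ell_2\to E_j$. To do so, send the remaining basis vectors to orthonormal vectors of $E_j$ that are orthogonal to the range of $\tilde V$, to every $h_l$ and to every $G_i$. Then $U_j^*=\tilde V^*$ on the $h_l$ and on the $G_i$.

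\emph{Step 4: the limit.} Pass to a subsequence along which $r_{ij}$ converges for each $i$, and call the limit $\rad(t_i)$. Put $\rad(t)=\infty$ for $t>t^*$. This function is nondecreasing because the sets $S_t$ increase. Property (i) follows by truncating $v$ to its first $j$ coordinates and using the nets of Steps 1 and 2. For (ii), let $f\in S_{t_i}$ and $j\ge i$. Then $\|U_j^*f\|\le M_i$, and the first $j$ coordinates of $U_j^*f$ have norm at most $r_{ij}+2M_i/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:radial}]
With $\inf\emptyset=\infty$, define
$$\varphi(R)=\inf\{t\in D:\rad(t)\ge R\},\qquad \Omega_j(v)=\inf\{\Omega(f):U_j^*f=v\}.$$
The function $\varphi$ is nondecreasing, $\varphi(0)=0$, and $\varphi\le t^*$. Since $\{\Omega_j<t\}=U_j^*S_t$, Proposition~\ref{prop:balls} gives two properties. The first follows from (i) by a diagonal choice, and the second from (ii) and $\varphi\le t^*$.
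\begin{enumerate}
\item[(P1)] Every $v$ is the strong limit of a sequence $v_j$ with $\limsup\Omega_j(v_j)\le\varphi(\|v\|)$.
\item[(P2)] If $v_j\to v$ weakly along a subsequence, then $\liminf\Omega_j(v_j)\ge\varphi(\|v\|)$ along it.
\end{enumerate}

Fix $Z$, and let $Z_j=(U_jx_i,y_i)_{i\le n}$. Then $\cR_{Z_j}(f)=\cR_Z(U_j^*f)$, so
$$I_j:=\inf(\cR_{Z_j}+\Omega)=\inf(\cR_Z+\Omega_j).$$
Let $I_\infty=\inf_v(\cR_Z(v)+\varphi(\|v\|))$, which is finite. We claim that $\liminf I_j\ge I_\infty$. Otherwise, along a subsequence, there are $v_j$ with $\cR_Z(v_j)+\Omega_j(v_j)\to I'<I_\infty$ and $\Omega_j(v_j)\to t$. If $t<t^*$, the $v_j$ are bounded by (ii) and have a weak cluster point $v$. As $\cR_Z$ is weakly continuous, (P2) gives $\cR_Z(v)+\varphi(\|v\|)\le I'$. If $t\ge t^*$, then $I_\infty\le\inf\cR_Z+t^*\le I'$. Both cases are contradictions.

Now let $v\in M_\eta(Z,\varphi)$, and take $v_j$ from (P1). For large $j$, choose $f_j$ with $U_j^*f_j=v_j$ and $\Omega(f_j)\le\Omega_j(v_j)+1/j$. The inequality that defines $M_\eta$ is strict, so the claim shows that $f_j\in M_\eta(Z_j,\Omega)$ for large $j$. The test loss of $f_j$ under $P_j$ equals that of $v_j$ under $P$. By Fatou's lemma, its lower limit is at least the test loss of $v$ under $P$. Take the supremum over $v$, and apply Fatou's lemma to the expectation over $Z$. This proves (a).

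Convexity and homogeneity pass from $\Omega$ to $\Omega_j$. Applying (P2) to convex combinations of the sequences in (P1) shows that $\varphi(\|\cdot\|)$ is convex when $\Omega$ is. In the homogeneous case, applying it to their multiples gives $\varphi(aR)\le a^m\varphi(R)$ for all $a>0$. Replacing $a$ by $1/a$ gives equality.
\end{proof}

\section{Adaptivity Analysis}

In this section we determine which rates a single scheme can achieve on several classes. For fixed $p$, write $W_\beta(\Omega)=W(\Omega,\cP(p,\beta))$ and $W_0(\Omega)=W(\Omega,\cN(p))$. Primed exponents refer to primed parameters.

\begin{theorem}[The price of convexity]\label{th:convex}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\beta\in(0,1]$, every $n$ and every convex scheme $\Omega$,
$$\big(W_\beta(\Omega)+1/n\big)^{\frac{1+\beta}{\beta}}\big(1+nW_0(\Omega)\big)^{\frac{1-p}{p}}\ge\frac{c(p,\beta)}{n}.$$
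\item[(b)] For every convex scheme $\Omega$ there is $\lambda>0$ such that the $1$-RLSR satisfies
$$W_\beta(\lambda\|\cdot\|)\le C(p)\big(W_\beta(\Omega)+1/n\big)\quad\text{for all }\beta\in(0,1].$$
\item[(c)] For $0<\beta<\beta'\le1$, as $n\to\infty$,
$$\inf_{\Omega\ \mathrm{convex}}\ \max\big\{n^{\rho}W_\beta(\Omega),\ n^{\rho'}W_{\beta'}(\Omega)\big\}\asymp n^{(1-p)\rho(\rho'-\rho)} .$$
\end{enumerate}
\end{theorem}

By (a), if convex schemes are optimal on $\cP(p,\beta)$, their risk on pure noise is at least $cn^{-\rho}$ for large $n$. The situation is different without convexity. The first half of the next theorem is essentially due to~\cite{MN10}; the converse is new.

\begin{theorem}[The adaptive profile is unique]\label{th:unique}
The $m_p$-RLSR with $\lambda=Kn^{-1/(1+p)}$ satisfies $W_\beta\le C(p)n^{-\rho}$ for all $\beta\in(0,1]$. Conversely, fix $\beta_0\in(0,1)$ and $C_0\ge1$, and let $r_0$ be the value of $r$ at $\beta_0$. If $n$ is large and a scheme satisfies $W_\beta\le C_0n^{-\rho}$ for all $\beta\in[\beta_0,1]$, then each of its profiles satisfies
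$$c\,n^{-\frac1{1+p}}R^{m_p}\le\varphi(R)\le C\,n^{-\frac1{1+p}}R^{m_p}\qquad\text{for }C\le R\le cn^{r_0}.$$
The constants depend only on $p,\beta_0,C_0$.
\end{theorem}

Finally, we let $p$ vary as well. For two pairs $(p,\beta)$ and $(p',\beta')$ with $r<r'$, put
\begin{equation}\label{eq:chord}
m=\frac{\rho-\rho'}{r'-r}.
\end{equation}
This is the only exponent for which the parameter $\lambda=n^{-\rho-mr}$ of~\cite{SHS09} is the same for both pairs.

\begin{theorem}[Classes that share a regularizer]\label{th:class}
Let $\Theta\subset(0,1)\times(0,1]$ be finite.
\begin{enumerate}
\item[(a)] Some sequence of schemes is optimal on $\cP(p,\beta)$ for all $(p,\beta)\in\Theta$ if and only if $p\le p'$ for any two elements with $r<r'$.
\item[(b)] Some sequence of convex schemes has this property if and only if $m\ge1$ for any two elements with $r<r'$.
\end{enumerate}
When either condition fails, there is $\delta>0$ such that, for large $n$, every scheme of the corresponding kind has risk at least $n^{\delta-\rho}$ on one of the classes. When $\Theta$ has two elements with $r<r'$ and any sequence of schemes is optimal on both, the $m$-RLSR with exponent \eqref{eq:chord} and $\lambda=Cn^{-\rho-mr}$ is optimal on both.
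\end{theorem}

The proofs rest on two tests of a radial scheme. A weak feature bounds $\varphi$ from above, and pure noise bounds it from below. The tests are in the spirit of minimal penalties~\cite{BM07} and of Bellec's large signal bias and noise barrier~\cite{Bel18}.

We will use the following computation twice. Suppose that $X$ equals a point $z_j$ with probability $q\ge1/n$, and that $Y$ is then a symmetric random sign. Put $\xi_j=n^{-1}\sum_iy_i\mathbf 1\{x_i=z_j\}$. Then
\begin{equation}\label{eq:moments}
\E\xi_j^2=q/n,\qquad \E\xi_j^4\le4(q/n)^2,\qquad \E|\xi_j|\ge\frac{(\E\xi_j^2)^{3/2}}{(\E\xi_j^4)^{1/2}}\ge\tfrac12\sqrt{q/n}.
\end{equation}

\begin{lemma}\label{lem:tests}
Let $\varphi$ be a radial scheme.
\begin{enumerate}
\item[(i)] If $0<b\le1$ and $W_\beta(\varphi)<b^2/4$, then $\varphi(R_b/2)\le b^2$.
\item[(ii)] If $1/n\le u\le1$ and $W_0(\varphi)<u/512$, then $\varphi(R)\ge u/16$ whenever $v_p(R)\ge u$.
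\end{enumerate}
\end{lemma}

\begin{proof}
Both examples use the linear kernel and the standard basis $(e_j)$.

(i) Let $a=b^{1/\beta}$, $X=ae_1$ and $Y=b$. The only nonzero eigenvalue is $a^2\le1$. The minimum in \eqref{eq:class} is $b^2\gamma/(\gamma+a^2)\le b^2(\gamma/a^2)^\beta=\gamma^\beta$. Comparison with $0$ shows that every $\eta$-minimizer has $\varphi(\|f\|)<b^2+\eta$. If $\varphi(R_b/2)>b^2$ and $\eta$ is small, this forces $\|f\|<R_b/2$. Then $f(X)<b/2$, and the risk is at least $b^2/4$.

(ii) Suppose that $v_p(R)\ge u$ and $\varphi(R)<u/16$. Let $N=\lfloor nu\rfloor$ and $\tau^2=N/n\in[u/2,u]$. Let $X$ be uniform on the points $z_j=N^{(1-1/p)/2}e_j$, $j\le N$, and let $Y$ be an independent random sign. There are $N$ nonzero eigenvalues, all equal to $N^{-1/p}$, so this problem is in $\cN(p)$. Put $T=\sum_j|\xi_j|$ and $Q^2=N\sum_j\xi_j^2$. By \eqref{eq:moments}, $\E T\ge\tau/2$ and $\E Q^2=\tau^2$.

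Let $h$ be the vector in the span of the $z_j$ with $h(z_j)=\frac\tau2\operatorname{sgn}\xi_j$. Then $\|h\|\le\tau N^{1/(2p)}$ and $v_p(\tau N^{1/(2p)})=\tau^2\le u$. So $\|h\|\le R$ and $\varphi(\|h\|)\le\tau^2/8$. Every $\eta$-minimizer $f$ therefore satisfies
$$1-2Q\,\cE_P(f)^{1/2}\le\cR_Z(\bar f)\le\cR_Z(f)\le1-\tau T+\tau^2/4+\tau^2/8+\eta .$$
Take expectations, apply the Cauchy--Schwarz inequality and let $\eta\to0$. We get $2\tau W_0(\varphi)^{1/2}\ge\tau^2/8$, so $W_0(\varphi)\ge\tau^2/256\ge u/512$.
\end{proof}

By Corollary~\ref{cor:radial}, a profile of a scheme satisfies the hypotheses of the lemma whenever the scheme itself does.

\begin{proof}[Proof of Theorem~\ref{th:convex}]
For $u\ge1/n$, define $R_0$ by $v_p(R_0)=u$, and let $\sigma=u/R_0$. A direct computation gives
\begin{equation}\label{eq:slope}
\sigma^2=n^{-1}(nu)^{-(1-p)/p}.
\end{equation}
Since $m_p<1$, we have $\sigma R\ge v_p(R)$ for $R\ge R_0$. So \eqref{eq:upper} gives, for all $\beta$ and all $b>0$,
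\begin{equation}\label{eq:norm}
W_\beta(K\sigma\|\cdot\|)\le2b^2+2K\sigma R_b+4Ku .
\end{equation}

Let $\varphi$ be a convex profile of $\Omega$. Take
$$u=513W_0(\Omega)+1/n,\qquad b^2=5W_\beta(\Omega)+u\le518\big(W_\beta(\Omega)+1/n\big).$$
If $b>1$, the inequalities in (a) and (b) are trivial for this $\beta$, because all risks are at most $4$. Suppose that $b\le1$. Lemma~\ref{lem:tests} gives $\varphi(R_0)\ge u/16$ and $\varphi(R_b/2)\le b^2$. If $R_b/2\ge R_0$, convexity and $\varphi(0)=0$ give $b^2\ge\sigma R_b/32$. Otherwise $\sigma R_b\le2u\le2b^2$. In both cases,
$$\sigma R_b\le32b^2,\qquad\text{that is,}\qquad\sigma\le32\,b^{(1+\beta)/\beta}.$$
With \eqref{eq:slope} this proves (a). With \eqref{eq:norm} it proves (b), since $\lambda=K\sigma$ does not depend on $\beta$.

For (c), let $\delta=(1-p)\rho(\rho'-\rho)$. We use the identities
\begin{equation}\label{eq:identities}
-\rho\,\frac{1+\beta}\beta+(1-\rho)\frac{1-p}p=-1,\qquad\frac{1+\beta}\beta+\frac{1-p}p=\frac1{p\rho}.
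\end{equation}
Let $G$ be the larger of $1$ and the maximum in (c). Then $W_\beta+1/n\le2Gn^{-\rho}$ and $1+nW_0\le2Gn^{1-\rho'}$. So (a) gives $G^{1/(p\rho)}\ge cn^{(\rho'-\rho)(1-p)/p}$, that is, $G\ge cn^\delta$.

For the upper bound, take $u=n^{\delta-\rho'}$ in \eqref{eq:norm}. For $\beta$, choose $b^2=n^{\delta-\rho}\ge u$. Then \eqref{eq:slope} and \eqref{eq:identities} give $\sigma R_b=b^2$. For $\beta'$, choose $b^2=u\ge n^{-\rho'}$. The corresponding radius satisfies $R_b\le n^{r'}\le R_0$, so $\sigma R_b\le u$. The two risks are thus at most $Cn^{\delta-\rho}$ and $Cn^{\delta-\rho'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
The first statement is \eqref{eq:upper} with $\varphi=Kv_p$, $R_0=0$ and $b^2=n^{-\rho}$.

For the converse, the case $\beta=1$ gives $W_0\le C_0v_p(1)$. If $R^{m_p}>512C_0$ and $R\le n^{r_0}$, Lemma~\ref{lem:tests}(ii) with $u=v_p(R)$ gives $\varphi(R)\ge v_p(R)/16$.

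Next let $c_1=\frac12(5C_0)^{-(1-\beta_0)/(2\beta_0)}$. Every $R\in[c_1,c_1n^{r_0}]$ equals $c_1n^r$ for some $\beta\in[\beta_0,1]$. Take $b^2=5C_0n^{-\rho}$, which is at most $1$ for large $n$. Then $R\le R_b/2$, and Lemma~\ref{lem:tests}(i) gives $\varphi(R)\le b^2=5C_0v_p(R/c_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}]
Consider two pairs with $r<r'$. From $1-\rho=m_p(r+\frac12)$ we obtain
$$(m-m_p)(r'-r)=(m_{p'}-m_p)(r'+\tfrac12),\qquad(m-m_{p'})(r'-r)=(m_{p'}-m_p)(r+\tfrac12).$$
So the conditions $p\le p'$, $m\ge m_p$ and $m\ge m_{p'}$ are equivalent.

\emph{Necessity.} Suppose that a scheme has risks at most $n^{\delta-\rho}$ and $n^{\delta-\rho'}$ on the two classes, where $\delta$ is small and $n$ is large in terms of $\delta$. Let $\varphi$ be a profile. Put $u=n^{2\delta-\rho}$ and $b^2=n^{2\delta-\rho'}$. Define $R_0$ by $v_p(R_0)=u$, and let $R_1=\frac12b^{-(1-\beta')/\beta'}$. Then $R_0=n^{r+O(\delta)}<R_1=n^{r'+O(\delta)}$. Lemma~\ref{lem:tests} gives
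$$\varphi(R_0)\ge u/16,\qquad \min\{v_p(R_1),1\}/16\le\varphi(R_1)\le b^2 .$$
As $16b^2<1$, we get $v_p(R_1)\le16b^2$. In exponents this reads $-\rho+m_p(r'-r)\le-\rho'+O(\delta)$, so $m\ge m_p-O(\delta)$. If $\varphi$ is convex, then also $u/(16R_0)\le b^2/R_1$, so $m\ge1-O(\delta)$. If the relevant condition fails, a small enough $\delta$ gives a contradiction.

\emph{Sufficiency.} Let $K$ be the largest constant of Proposition~\ref{prop:upper} over $\Theta$. In cases (a) and (b) respectively, take
$$\varphi(R)=K\max_{\Theta}\,v_p(R)\mathbf 1\{R>n^r\},\qquad\varphi(R)=2K\max_{\Theta}\,n^{-\rho}(Rn^{-r}-1)_+ .$$
The second function is convex. For each element of $\Theta$, both functions are at least $Kv_p(R)$ when $R>2n^r$. At a radius $n^{r'}$, only the elements with $r<r'$ contribute to the maximum. The conditions $m\ge m_p$ and $m\ge1$ respectively then give $\varphi(n^{r'})\le2Kn^{-\rho'}$. Optimality follows from \eqref{eq:upper}.

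For two elements with $p\le p'$, take $\varphi(R)=Kn^{-\rho}(Rn^{-r})^m=Kn^{-\rho'}(Rn^{-r'})^m$. It is at least $Kv_p$ beyond $n^r$ and at least $Kv_{p'}$ beyond $n^{r'}$, so \eqref{eq:upper} applies again.
\end{proof}

\section{H\"older Classes}

The preceding lower bounds use an infinite-dimensional input space. We now show that convexity is also an obstacle in the classical regression model on $[0,1]^d$. In this section a regularizer may be defined on any vector space of measurable functions on the cube. This covers, for instance, Sobolev, Besov and total variation penalties.

The unit H\"older ball of order $s>0$ consists of the functions on $\R^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $1$. We define $W_s(\Omega)$ as before, taking the supremum over all $P$ with $|Y|\le1$, an arbitrary input distribution on the cube, and a version of $f^*$ in this ball. We define $W_0(\Omega)$ in the same way with $f^*=0$. The minimax rate is $n^{-2s/(2s+d)}$~\cite{GKKW02}, and \emph{optimal} now refers to this rate.

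\begin{theorem}[The threshold $d/2$]\label{th:holder}
\leavevmode
\begin{enumerate}
\item[(a)] Let $s>d/2$. For $n\ge n_0(s,d)$, every convex regularizer satisfies
$$W_s(\Omega)\,\big(1+nW_0(\Omega)\big)^{s/d-1/2}\ge c(s,d)\,n^{-1/2}.$$
Consequently, for any $s'>s$, it misses the minimax rate by a power of $n$ for $s$ or for $s'$.
\item[(b)] One sequence of convex regularizers is optimal for every $s<d/2$.
\item[(c)] Let $q>d/2$ be an integer and $p=d/(2q)$. For a suitable constant $K$, the $m_p$-RLSR on the Sobolev space of order $q$, with $\lambda=Kn^{-1/(1+p)}$, is optimal for every $s\le q$.
\end{enumerate}
In particular, a sequence of convex regularizers can be optimal for all $s<s_0$ if and only if $s_0\le d/2$.
\end{theorem}

Parts (b) and (c) use standard arguments and are proved in the Appendix. Part (a) rests on the following idea. To learn a sign pattern carried by a set of small probability, the regularizer must assign it a small cost. By convexity, a small step toward the pattern costs proportionally less. Such a step is then cheap enough to fit noise when the same set has large probability.

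Fix distinct points $z_0,\dots,z_N$ and a number $b$, and put $\epsilon=10^{-9}$, $\tau=\sqrt{N/n}$ and $w=\tau/(100b)$. We use two kinds of distribution.
\begin{itemize}
\item Under $P_0$, $(X,Y)=(z_0,0)$ with probability $1/2$. Otherwise $X$ is uniform on $z_1,\dots,z_N$ and $Y$ is an independent random sign.
\item Under $P_\omega$, where $\omega\in\{\pm1\}^N$, $(X,Y)=(z_0,0)$ with probability $1-w$, and $(X,Y)=(z_j,b\omega_j)$ with probability $w/N$ for each $j\ge1$.
\end{itemize}

\begin{lemma}\label{lem:dilution}
Suppose that $\tau\le b\le1/(2\sqrt N)$ and $\eta\le\epsilon\tau^2$. Let $\Omega$ be convex, and let $f_Z$ be any selection from $M_\eta(Z,\Omega)$. Then either $\E\cE_{P_0}(f_Z)>\epsilon\tau^2$, or $\E\cE_{P_\omega}(f_Z)>\epsilon wb^2$ for some $\omega$.
\end{lemma}

\begin{proof}
Suppose that neither holds. Let $\|\cdot\|$ be the $L_2$ norm for the input distribution of $P_0$. Let $\|\cdot\|_Z$ and $\langle\cdot,\cdot\rangle_Z$ be the empirical norm and inner product. Note that $n\ge4N^2$.

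\emph{Step 1: a noise sample.} Under $P_0$, put $T=\sum_{j\ge1}|\xi_j|$ and $Q^2=2N\sum_{j\ge1}\xi_j^2$. By \eqref{eq:moments}, $\E Q^2=\tau^2$, $\E T\ge\tau/\sqrt8$ and $\E T^2\le\tau^2/2$. By the Paley--Zygmund inequality, $T\ge\tau/9$ with probability at least $1/9$. By Chebyshev's inequality, the probability that some $z_j$ with $j\ge1$ occurs more than $2n/N$ times is at most $2N^2/(9n)\le1/18$. By Markov's inequality, each of the events $Q>8\tau$ and $\|\bar f_Z\|^2>64\epsilon\tau^2$ has probability at most $1/64$.

Since $1/18+1/32<1/9$, we can fix a sample $Z$, with $f=f_Z$, such that
$$T\ge\tau/9,\qquad Q\le8\tau,\qquad\|\cdot\|_Z\le2\|\cdot\|,\qquad\|\bar f\|\le8\sqrt\epsilon\,\tau .$$
Every atom has mass at least $1/(2N)>64\epsilon\tau^2$. So $f$ is not clipped at any atom, and $\|f\|\le8\sqrt\epsilon\,\tau$.

\emph{Step 2: a signal with the same signs.} Choose $\omega$ with $\omega_j\xi_j=|\xi_j|$, and let $g$ be the regression function of $P_\omega$. The expected squared loss of the fixed function $f$ under $P_\omega$ is at most $2wb^2+4\|f\|^2$. By Markov's inequality, there is a sample $Z'$ from $P_\omega$, with $h=f_{Z'}$, such that
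$$\cE_{P_\omega}(h)\le3\epsilon wb^2,\qquad\cR_{Z'}(f)\le6wb^2+12\|f\|^2 .$$
Comparing the two input distributions gives $\|\bar h-g\|^2\le\cE_{P_\omega}(h)/(2w)\le2\epsilon b^2<1/(8N)$. As $|g|\le1/2$, the function $h$ is not clipped at any atom either. Since $h$ is an $\eta$-minimizer for $Z'$,
\begin{equation}\label{eq:cheap}
\Omega(h)-\Omega(f)\le\cR_{Z'}(f)+\eta\le(0.06+769\epsilon)\,b\tau\le0.07\,b\tau .
\end{equation}

\emph{Step 3: a descent direction for $Z$.} Write $h-f=g+e$. Then $\|e\|\le10\sqrt\epsilon\,b$ and $\|g\|=b/\sqrt2$, so $\|h-f\|\le b$. Moreover,
$$\langle y-f,h-f\rangle_Z\ge bT-Q\|e\|-4\|f\|\,\|h-f\|\ge\big(\tfrac19-112\sqrt\epsilon\big)b\tau\ge0.1\,b\tau .$$
Let $\theta=\tau/(40b)\le1$. By convexity and \eqref{eq:cheap}, replacing $f$ by $f+\theta(h-f)$ changes $\cR_Z+\Omega$ by at most
$$-0.2\,\theta b\tau+4\theta^2b^2+0.07\,\theta b\tau=-0.03\,\tau^2/40<-\eta .$$
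This contradicts $f\in M_\eta(Z,\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}(a)]
Let $N=\lfloor nW_0/\epsilon\rfloor+1$, so that $W_0<\epsilon\tau^2$. Choose $z_0,\dots,z_N$ in the cube at mutual distances at least $cN^{-1/d}$. Let $b=c_0N^{-s/d}$, where $c_0=c_0(s,d)\le1/2$ is small. A sum of smooth bumps with disjoint supports shows that each $P_\omega$ has a regression function in the unit H\"older ball. Since $s>d/2$, we have $b\le1/(2\sqrt N)$.

If $\tau\le b$, Lemma~\ref{lem:dilution} gives $W_s\ge\epsilon b\tau/100$. If $\tau>b$ and $n\ge c_0^{-2}$, then $N\ge2$, and $W_s\ge W_0\ge\epsilon\tau^2/2\ge\epsilon b\tau/2$. The inequality follows because $b\tau=c_0N^{1/2-s/d}n^{-1/2}$ and $N\le(1+nW_0)/\epsilon$.

Finally, suppose that both $W_s$ and $W_{s'}$ are at most $G\ge1$ times their minimax rates. Since $W_0\le W_{s'}$, the inequality gives
$$G^{s/d+1/2}\ge c\,n^{(s/d-1/2)\left(\frac d{2s+d}-\frac d{2s'+d}\right)},$$
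and the exponent of $n$ is positive.
\end{proof}

\section{Conclusion}

Among data-independent regularizers, and in the worst case over kernels and distributions, nothing is lost by using a function of the RKHS norm. For least squares with a given eigenvalue decay, two exponents then have a special role. The exponent $m=1$ is, up to constants, as good as any convex regularizer. The exponent $m=2p/(1+p)$ describes the profile of every regularizer that adapts to the smoothness. The nonconvexity of the parameter-free method of~\cite{AK13} is therefore necessary in this framework.

The restrictions matter. Theorem~\ref{th:radial} does not say that a radial penalty is best for each individual kernel. Our lower bounds do not apply to penalties that are built from the observed inputs or tuned on the data. They also require the input distribution to vary: on a regular design, wavelet soft thresholding is a convex method that adapts up to a logarithm~\cite{DJKP95}. We leave open whether the endpoint $s=d/2$ can be included in Theorem~\ref{th:holder}(b).

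\appendices
\section{Proof of Proposition~\ref{prop:upper}}

We first recall three published results. Here $P_n$ is the empirical measure, $e_i$ is the $i$-th dyadic entropy number, and
$$\mathfrak R(\mathcal G)=\E\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_ig(x_i,y_i)$$
is the Rademacher average. All classes are separable in the supremum norm.

\begin{fact}[{\cite[Theorem~15]{SHS09} and \cite[Corollary~7.31]{SC08}}]\label{fact:entropy}
The bounds $\mu_i\le ai^{-1/p}$ and $e_i(\h_k\to L_2(P_X))\le a'i^{-1/(2p)}$, for all $i$, are equivalent, each constant depending only on $p$ and on the other. They imply $\E e_i(\h_k\to L_2(P_n))\le C(p,a)\,i^{-1/(2p)}$.
\end{fact}

\begin{fact}[{\cite[Theorem~7.16]{SC08}}]\label{fact:rad}
Suppose that $|g|\le B$ and $Pg^2\le\sigma^2$ on $\mathcal G$, and that $\E e_i(\mathcal G,L_2(P_n))\le Ai^{-1/(2p)}$ for all $i$, with $A\ge B$. Then
$$\mathfrak R(\mathcal G)\le C(p)\max\Big\{A^p\sigma^{1-p}n^{-1/2},\ A^{\frac{2p}{1+p}}B^{\frac{1-p}{1+p}}n^{-\frac1{1+p}}\Big\}.$$
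\end{fact}

\begin{fact}[{\cite[Theorem~3.3]{BBM05}}]\label{fact:local}
Suppose that $|g|\le4$ and $Pg^2\le16Pg$ on $\mathcal G$. Let $\psi$ be positive and nondecreasing, with $\psi(u)/\sqrt u$ nonincreasing and $\psi(u)\ge16\,\mathfrak R(\{g\in\mathcal G:Pg^2\le u\})$. Let $u^*$ be its positive fixed point. Then, with probability at least $1-e^{-x}$, every $g\in\mathcal G$ satisfies $Pg\le2P_ng+C(u^*+x/n)$, where $C$ is absolute.
\end{fact}

Let $g_f=(y-\bar f(x))^2-(y-f^*(x))^2$. Then $Pg_f=\cE_P(f)$, $Pg_f^2\le16Pg_f$ and $|g_f-g_{f'}|\le4|\bar f-\bar f'|$. Consider the class $\{g_f:\|f\|\le R,\ Pg_f^2\le u\}$, if it is not empty. Subtracting one of its members does not change its Rademacher average. By Fact~\ref{fact:entropy}, Fact~\ref{fact:rad} applies to the shifted class with $B=8\min\{R,1\}$, $\sigma^2=4u$ and $A=CR$. So Fact~\ref{fact:local} applies to the ball of radius $R$ with
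$$\psi(u)=C\max\{R^pu^{(1-p)/2}n^{-1/2},\ v_p(R)\},\qquad u^*\le Cv_p(R).$$

Use the radii $2^ln^{-1/2}$ for $l\ge0$, at which $v_p$ equals $2^{lm_p}/n$, and replace $x$ by $x+l+1$. Since $l+1\le C2^{lm_p}$, a union bound shows that, with probability at least $1-e^{-x}$,
$$\cE_P(f)\le2P_ng_f+Cv_p(\|f\|)+C(1+x)/n\qquad\text{for all }f\in\h_k .$$
Hence, for $K$ large enough, $\Delta=\sup_f\big(\cE_P(f)-2P_ng_f-2Kv_p(\|f\|)\big)$ satisfies $\E\Delta\le2K/n$.

Clipping does not increase the empirical error, and $Kv_p(R)\le\varphi(R)+Kv_p(R_0)$ for all $R$. So every $\eta$-minimizer $f$ and every fixed $g\in\h_k$ satisfy
$$\cE_P(f)\le2\big(\cR_Z(g)-\cR_Z(f^*)+\varphi(\|g\|)+\eta\big)+2Kv_p(R_0)+\Delta .$$
Taking expectations finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{th:holder}(b) and (c)}

\textbf{Part (b).} Let $V_l$ be the space of piecewise polynomials of degree at most $d$ on the dyadic partition of side $2^{-l}$. Its dimension is $D_l=D_02^{ld}$. On $\bigcup_lV_l$, define
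$$\|f\|_*=\inf\Big\{\sum_l\sqrt{D_l}\,\|f_l\|_\infty:\ f=\sum_lf_l\ \text{(a finite sum)},\ f_l\in V_l\Big\},\qquad\Omega(f)=Kn^{-1/2}\|f\|_* .$$
Let $\Pi_l$ be the orthogonal projection of $\R^n$ on the restrictions of $V_l$ to the sample. For $f_l\in V_l$,
$$\Big|\sum_i\varepsilon_if_l(x_i)\Big|\le\sqrt n\,\|\Pi_l\varepsilon\|_2\,\|f_l\|_\infty .$$
Given the sample, $\|\Pi_l\varepsilon\|_2^2$ has mean at most $D_l$ and variance at most $2D_l$. So $\E\sup_l\|\Pi_l\varepsilon\|_2^2/D_l\le1+\sum_l\sqrt{2/D_l}\le C$. The ball $\|f\|_*\le R$ therefore has Rademacher average at most $CR/\sqrt n$.

By symmetrization, contraction and the bounded differences inequality, with probability at least $1-e^{-x-j-1}$,
$$\sup_{\|f\|_*\le2^j}(Pg_f-P_ng_f)\le C\big(2^j+\sqrt{x+j+1}\big)/\sqrt n .$$
A union bound over $j\ge0$ gives $\E\sup_f(Pg_f-P_ng_f-\Omega(f))\le C/\sqrt n$, provided $K=K(d)$ is large. As in Appendix~A, the risk is at most
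$$\inf_g\big(\|g-f^*\|_\infty^2+\Omega(g)\big)+Cn^{-1/2}+\eta .$$
Let $T_l\in V_l$ be the piecewise Taylor approximation of $f^*$, so that $\|T_l-f^*\|_\infty\le C2^{-ls}$. For $s<d/2$, telescoping gives $\|T_l\|_*\le C(s,d)\,2^{l(d/2-s)}$. With $2^l\asymp n^{1/(2s+d)}$ and $\eta\to0$, every term is $O(n^{-2s/(2s+d)})$.

\smallskip
\textbf{Part (c).} Normalize the Sobolev norm so that $k(x,x)\le1$. The embedding of the Sobolev space in the continuous functions has entropy numbers $O(i^{-q/d})$~\cite{BS67}. By Fact~\ref{fact:entropy}, $\mu_i\le ai^{-1/p}$ for every input distribution, with $a=a(q,d)$.

Convolve $f^*$ with a smooth, compactly supported function of integral one whose moments of orders $1$ to $q$ vanish, scaled to bandwidth $t=n^{-1/(2s+d)}$. The result $g$ satisfies $\|g-f^*\|_\infty\le Ct^s$ and $\|g\|_{\h_k}\le Ct^{s-q}$. Since $v_p(t^{s-q})=t^{2s}$, Proposition~\ref{prop:upper} with $\varphi=Kv_p$ and $R_0=0$ gives $W_s\le Ct^{2s}$. \hfill$\square$

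\end{document}
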